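\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,geometry}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\nesp}{\textsc{NESP-DAG}}
\newcommand{\esp}{\textsc{ESP-DAG}}
\newcommand{\zext}{\textsc{0-Extension}}
\newcommand{\nph}{\textsf{NP}-hard}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{On the Approximability of Minimizing Energy Consumption of DAG Tasks over Networks of Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the assignment of the tasks of a directed acyclic graph (DAG) to $k$ identical machines joined by a network. Some tasks are pinned to prescribed machines, the output of each task is multicast along a Steiner tree, and the total transfer energy is to be minimized. We first classify all fixed networks without redundant links: the problem is polynomial-time solvable on trees and {\nph} on every other network. Tree embeddings then give a randomized $O(\log k)$-approximation. Our main result is that this ratio is optimal under the Unique Games Conjecture. For every large~$k$ there is a fixed network of $k$ machines on which the problem is {\nph} to approximate within $\Omega(\log k)$, even if all outputs have the same size (outdegrees may depend on~$k$). The same problem with point-to-point transfers is 0-extension, which admits the smaller ratio $O(\log k/\log\log k)$.
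\end{abstract}

\section{Introduction}

When a computation is spread over several machines, energy is spent on moving intermediate results. Liu, Chen, and Yang~\cite{LCY} modeled this by the \textsc{Energy-Saving Partition of DAG} problem (\esp). There, a task~$v$ pays an amount~$q(v)$ once for each other machine that needs its output, however many tasks read the output on that machine. They proved that the problem is tractable for two machines and {\nph} for three, already when the machines are identical except that some tasks are pinned. They asked whether the problem stays hard when~$q$ is constant. They also pointed to a more general scenario, which they did not analyze, in which the energy of a transfer depends on the machines involved.

We determine the complexity and the worst-case approximability of this scenario for identical machines with pinned tasks. We keep the defining feature of their model: a piece of data is paid for only once on each link that it crosses.

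A \emph{network} is a connected undirected graph on a set~$M$ of $k$ machines, whose edges, called \emph{links}, have positive rational lengths. Let $\dist$ be its shortest-path metric. For $S\subseteq M$, the \emph{Steiner cost} $\st(S)$ is the least total length of a connected subgraph containing~$S$. A link is \emph{redundant} if another path between its ends is no longer than the link. Deleting a redundant link changes no Steiner cost, so we assume that there is none. For a vertex~$v$ of a DAG~$G$, let $N^+_G[v]$ consist of~$v$ and its outneighbors. The \textsc{Networked} {\esp} problem is the following.

\begin{center}
\begin{tabular}{|l p{0.8\textwidth}|}\hline
\multicolumn{2}{|l|}{\nesp}\\ \hline
\textbf{Input:} & A network on~$M$, a DAG~$G$, a function $q: V(G)\to\mathbb{Q}_{\geq 0}$, and a prescribed machine for each of some \emph{pinned} tasks.\\
\textbf{Task:} & Find an assignment $f: V(G)\to M$ that respects the pins and minimizes the cost $\sum_{v\in V(G)} q(v)\cdot\st(f(N^+_G[v]))$.\\ \hline
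\end{tabular}
\end{center}

On the complete network with unit lengths, $\st(S)=|S|-1$, and the cost is exactly the transfer energy of~\cite{LCY}. Computing energy is omitted because on identical machines it does not depend on the assignment.

\paragraph{Our Main Contributions}
We first extend the dichotomy of~\cite{LCY} to all networks. {\nesp} is {\nph} on every fixed network that is not a tree, even if $q\equiv1$ (Theorem~\ref{thm-hard}), and it is polynomial-time solvable on trees (Theorem~\ref{thm-tree}). The former answers the question on constant~$q$ (Corollary~\ref{cor-q}). The latter yields a randomized $O(\log k)$-approximation on all networks (Corollary~\ref{cor-apx}).

Our main result is a matching lower bound. We construct, unconditionally, networks on which the basic linear programming relaxation has integrality gap $\Omega(\log k)$ (Theorem~\ref{thm-gap}). Under the Unique Games Conjecture, approximating {\nesp} within $\Omega(\log k)$ on these networks is {\nph}, even if $q\equiv1$ (Theorem~\ref{thm-ug}). In both results the outdegrees depend on~$k$. Hence, under the conjecture, replacing the network by a random tree is optimal in the worst case up to a constant factor.

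\section{Related Works}

If every task has at most one outneighbor, or if transfers are charged arc by arc, the cost is that of the {\zext} problem. For a fixed metric, the complexity of {\zext} was classified by Karzanov~\cite{Kar} and Hirai~\cite{Hir}. Its tractable cases include all meshes and hypercubes, whereas by Theorem~\ref{thm-hard} multicast is hard already on the $2\times2$ mesh.

C\u{a}linescu, Karloff, and Rabani~\cite{CKR} gave an $O(\log k)$-approximation for {\zext}. Fakcharoenphol et al.~\cite{FHRT} improved the ratio to $O(\log k/\log\log k)$. Lower bounds were proved in~\cite{KKMR,MNRS,ST}, and Chen and Zhu~\cite{CZ} recently obtained almost tight hardness. In view of~\cite{FHRT}, the bound of Theorem~\ref{thm-ug} cannot be inherited from {\zext}. On the complete network, {\nesp} is a hypergraph partition problem~\cite{PAY} with constant-factor approximations; see~\cite{CE,EVW} for such multiway partition and labeling problems. We know of no earlier approximation threshold for Steiner costs over general networks.

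Several ingredients of our proofs come from earlier work. Solving location problems by nested minimum cuts goes back to Picard and Ratliff~\cite{PR}. The passage from an integrality gap to hardness follows Manokaran et al.~\cite{MNRS} and Ene, Vondr\'ak, and Wu~\cite{EVW}. Twisted products of graphs were used for {\zext} in~\cite{KKMR,ST}, and quotients of hypercubes by codes were studied by Khot and Naor~\cite{KN}. The contrast between Claims~\ref{cl-frac} and~\ref{cl-round} is modeled on that between composition theorems~\cite{DRV} and packing bounds~\cite{HT} in differential privacy. The hashing in Claim~\ref{cl-round} is that of Datar et al.~\cite{DIIM}.

\section{Problems and Tools to Establish Our Results}

To \emph{add a net}~$S$ of integer weight~$W$ to an instance, where $S$ is a set of tasks, we create $W$ unpinned sources, each with $q=1$ and with outneighborhood~$S$. Such a source is best placed with one of its outneighbors, so the net contributes $W\cdot\st(f(S))$. An instance built from nets has $q\equiv1$, and each of its arcs goes from a source to a sink. {\zext} is the case where all nets have size two.

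A machine~$z$ lies \emph{between} $x$ and~$y$ if $\dist(x,z)+\dist(z,y)=\dist(x,y)$. A \emph{median} of three machines lies between every two of them.

\begin{fact}[\cite{Kar}]\label{f-kar}
If some three points of a fixed rational metric have no median, then {\zext} on this metric is strongly {\nph}.
\end{fact}

\begin{fact}[\cite{FRT,Gup}]\label{f-frt}
Given a metric $\dist$ on $k$ points, one can sample in polynomial time a weighted tree~$T$ on the same points such that $\dist\leq\dist_T$ and $\E\,\dist_T(x,y)=O(\log k)\cdot\dist(x,y)$ for all $x,y$.
\end{fact}

The next fact is the existence of good locally testable codes (see also~\cite{PK}). We write $|v|$ for Hamming weight. In the construction of~\cite{DELLM}, the lengths grow geometrically, the number of parity checks is linear, and each bit occurs in boundedly many checks.

\begin{fact}[\cite{DELLM}]\label{f-ltc}
There are $\delta\in(0,1)$ and an infinite set $\mathcal L$ of integers, with consecutive members in ratio at most $1/\delta$, such that the following holds. For each $n\in\mathcal L$ there is a binary matrix~$P$ whose kernel $C\subseteq\F_2^n$ has dimension and minimum distance at least $\delta n$, and
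\[\delta\min_{c\in C}|v+c|\leq|Pv|\leq|v|/\delta\qquad\text{for all }v\in\F_2^n.\]
\end{fact}

An instance of \textsc{Unique Games} is a biregular bipartite graph with a permutation $\pi_{uw}$ of $[R]=\{1,\dots,R\}$ on each edge~$uw$, where $u$ is the left end. A labeling~$\sigma$ satisfies the edge if $\pi_{uw}(\sigma(w))=\sigma(u)$. The \emph{Unique Games Conjecture}~\cite{Kho} asserts that for every $\zeta>0$ there is an~$R$ for which it is {\nph} to tell whether a $1-\zeta$ fraction, or at most a $\zeta$ fraction, of the edges can be satisfied. A proof has recently been announced~\cite{OAI}. We keep the assumption explicit.

Finally, we use the following consequence of the Majority Is Stablest theorem and of the noise sensitivity of Gaussian halfspaces.

\begin{fact}[{\cite[Theorem 4.4]{MOO}}]\label{f-moo}
Fix a finite probability space~$A$ and $\varepsilon>0$. There is $\kappa>0$ such that for every small enough $\beta>0$ there are $t$ and $\tau>0$ with the following property. If $F:A^R\to[0,1]$ has mean in $[\varepsilon,1-\varepsilon]$ and all its degree-$t$ influences are below~$\tau$, then $\E F(\omega)-\E[F(\omega)F(\omega')]\geq\kappa\sqrt\beta$. Here $\omega'$ is obtained from~$\omega$ by resampling each coordinate with probability~$\beta$.
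\end{fact}

\section{Energy-Saving Partition of DAG over Networks}

We begin by locating the boundary between the hard and the tractable networks.

\begin{theorem}\label{thm-hard}
On every fixed network that is not a tree, {\nesp} is {\nph}. This holds even if $q\equiv1$, every arc goes from a source to a sink, and all outdegrees are at most four.
\end{theorem}

\begin{proof}
By Fact~\ref{f-kar}, we may assume that every three machines have a median. Let $xy$ be a link on a cycle, and let $a$ be its length. Only $x$ and~$y$ lie between $x$ and~$y$. Hence the median of $x,y,z$ is $x$ or~$y$, and $|\dist(z,x)-\dist(z,y)|=a$ for every~$z$. The analogous statement holds for every link.

Call a link $x'y'$ \emph{crossing} if $x'$ is closer to~$x$ than to~$y$, and $y'$ is closer to~$y$ than to~$x$. Put $b=\dist(x,x')$ and $b'=\dist(y,y')$. Viewing the link $x'y'$ from~$x$ and from~$y$, we see that its length equals both $|b-b'-a|$ and $|b-b'+a|$. So $b=b'$, and
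\[\dist(x',y')=a,\qquad \dist(x,y')=\dist(y,x')=a+b.\]
The cycle contains a crossing link other than~$xy$. Among all such links in the network, choose $x'y'$ with the least $b>0$.

No third machine lies between $x$ and~$x'$. Indeed, suppose that $z$ does, with $t=\dist(x,z)\in(0,b)$. Then $\dist(z,y)=a+t$ and $\dist(z,y')=a+b-t$. A median~$z'$ of $z,y,y'$ has $\dist(z,z')=a$, $\dist(z',y)=t$, and $\dist(z',x)\geq a+t$. A shortest path from~$z$ to~$z'$ contains a crossing link, which has length~$a$. So $zz'$ is a crossing link, contradicting the choice of~$b$.

Any three of $x,y,x',y'$ have Steiner cost $a+b$. All four have a larger cost, since a tree of length $a+b$ containing them would be a path with ends $x,y'$ and also a path with ends $y,x'$.

We reduce from \textsc{Independent Set}. Create a pinned task on each of the four machines, named after its machine. For each vertex~$i$ of the given graph, create tasks $u_i,u_i',v_i$ with \emph{ranges} $\{x,y\}$, $\{x',y'\}$, $\{x,x'\}$, respectively. For a sufficiently large polynomial~$W$, add the following nets:
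\begin{itemize}
\item with weight $W^2$, a net joining each of these tasks to each end of its range;
\item with weight $W$, the nets $\{u_i,u_i'\}$ and $\{y,x',u_i',v_i\}$ for each vertex~$i$, and $\{x,y',u_i,v_j\}$ for each edge~$ij$;
\item with weight $1$, the net $\{u_i,y\}$ for each vertex~$i$.
\end{itemize}
The first group has minimum cost exactly when all tasks are in their ranges.

$(\Rightarrow)$ Given an independent set~$I$, assign $(u_i,u_i',v_i)$ to $(y,y',x')$ if $i\in I$, and to $(x,x',x)$ otherwise. Each net of the second group has the least cost possible within the ranges. The third group costs~$a$ for each vertex outside~$I$.

$(\Leftarrow)$ By the choice of~$W$, an optimal assignment respects the ranges and gives each net of the second group its least cost. If $u_i$ is on~$y$, then $u_i'$ is on~$y'$, and therefore $v_i$ is on~$x'$. The nets of the edges now show that the vertices~$i$ with $u_i$ on~$y$ are independent.
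\end{proof}

Applying the theorem to the complete network settles the question of~\cite{LCY}.

\beg{}in{corollary}\label{cor-q}
For every $k\geq3$, {\esp} is {\nph} even if $q\equiv1$.
\end{corollary}

\begin{theorem}\label{thm-tree}
{\nesp} is polynomial-time solvable if the network is a tree, which may be part of the input.
\end{theorem}

\begin{proof}
For a set~$Z$ of tasks, let $\mathrm{cut}(Z)$ be the sum of $q(v)$ over the tasks~$v$ such that $N^+_G[v]$ meets both $Z$ and its complement. This function is symmetric and submodular. Root the tree, and let $M_e$ be the set of machines below a link~$e$. The cost of~$f$ is $\sum_e\mathrm{length}(e)\cdot\mathrm{cut}(f^{-1}(M_e))$.

Consider the sets whose pinned tasks are exactly those pinned in~$M_e$, and let $Z_e$ be an inclusion-minimal minimizer of $\mathrm{cut}$ among them. It is found by solving two-machine instances~\cite[Theorem 2]{LCY}. If $M_e\subseteq M_{e'}$, then submodularity shows that $Z_e\cap Z_{e'}$ is also a minimizer for~$e$, so $Z_e\subseteq Z_{e'}$. If $M_e\cap M_{e'}=\emptyset$, the same argument with the complement of $Z_{e'}$ gives $Z_e\cap Z_{e'}=\emptyset$.

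Assign each task to the lower end of the deepest link~$e$ such that $Z_e$ contains it, or to the root if there is none. Then $f^{-1}(M_e)=Z_e$ for all~$e$, so $f$ is feasible and optimal.
\end{proof}

For the tree of Fact~\ref{f-frt} and every $S\subseteq M$, we have $\st(S)\leq\st_T(S)$ and $\E\,\st_T(S)=O(\log k)\cdot\st(S)$. Solving the instance on this tree gives the following.

\begin{corollary}\label{cor-apx}
There is a randomized polynomial-time algorithm for {\nesp} whose expected cost is $O(\log k)$ times the optimum.
\end{corollary}

\section{Inapproximability of Energy-Saving Partition of DAG over Networks}

A \emph{fractional assignment} gives each task a distribution on~$M$, which for a pinned task is concentrated on its machine. It also gives each set $N^+_G[v]$ a joint distribution with these marginals. Its cost is defined with expected Steiner costs. This is the basic linear programming relaxation~\cite{EVW}.

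\begin{theorem}\label{thm-gap}
For every sufficiently large~$k$, there is a network of $k$ machines and an instance of {\nesp} on it with $q\equiv1$ such that the following holds. Averaged over the nonsink tasks, some fractional assignment has cost $O(1)$, while every assignment has cost $\Omega(\log k)$.
\end{theorem}

We first describe the idea. The network is a tower of hypercubes with rapidly shrinking links, in which going around a long cycle on one level translates the next level. Each source is pinned, and each sink reads several nearby sources. Fractionally, a constant number of random machines serve all readers of a source. Integrally, a cheap assignment yields a representative machine for each source, such that the representatives of nearby sources form few clusters. We show, level by level, that the displacement from a source to its representative must be nearly constant on a set of noticeable density. On the last level this leaves too many distinct representatives.

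\begin{proof}[Proof of Theorem~\ref{thm-gap}]
Logarithms are binary, and $\delta,\mathcal L$ are as in Fact~\ref{f-ltc}. Let $n_0$ be the largest member of~$\mathcal L$ with $2^{n_0}\leq k$, so that $n_0\geq\delta\log k$. We construct a network of at most $2^{n_0}$ machines. The remaining machines can be attached as leaves, which does not change the optimum.

\medskip\noindent\textbf{Parameters.}
Let $B$ be a large even constant, and put
\[b_j=2^{B2^j},\qquad N_j=2^{\sqrt{b_j}},\qquad m_j=b_j^{7^{j+1}}=2^{7B\cdot14^j},\qquad w_j=2^{-j}/m_j.\]
Let $J$ be the least index with $N_J\geq n_0^2$. Then $b_J\leq(2\log n_0)^4$ and $\log m_J\leq7(\log b_J)^4$, so $m_J=n_0^{o(1)}$. For $0\leq j\leq J$, let $n_{j+1}$ be the largest member of~$\mathcal L$ not exceeding $\delta n_j/4$. It exists for large~$k$, and $n_{j+1}\geq\delta^2n_j/4$. Put
\[D_j=w_jn_j\quad(0\leq j\leq J+1),\qquad D_{J+2}=0,\qquad \alpha=\delta D_0/32=\Omega(\log k).\]
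If first $B$ and then $k$ are large enough, then for all relevant~$j$,
\begin{equation}\label{eq-par}
\begin{gathered}
m_{j+1}=m_j^{14},\qquad N_j\geq m_j^{300},\qquad n_0\geq m_J^{300},\qquad 6^{(j+2)^2}\leq b_j^{1/4},\\
D_j\geq n_0/m_j^2,\qquad D_{j+1}\leq D_j/m_j^{13}.
\end{gathered}
\end{equation}
The constants $\delta'$ and $\gamma$ introduced below do not depend on~$B$. We use freely that $b_j$ and $m_j$ are large compared with $1/\delta$ and $1/\gamma$.

\medskip\noindent\textbf{The network.}
Let $E_j=\F_2^{n_j}$ for $0\leq j\leq J+1$. For $j\leq J$, take $P_j$ and its kernel $C_j\subseteq E_j$ from Fact~\ref{f-ltc}. Let $P_{J+1}$ be the identity and $C_{J+1}=\{0\}$.

Fix $\delta'\in(0,1/2)$ whose binary entropy is at most $\delta/2$. For $j\leq J$, choose a linear map $\pi_j:C_j\to E_{j+1}$ with the following property.
\begin{itemize}
\item[$(*)$] If $\varphi$ is a nonzero linear functional on $E_{j+1}$, and $v\in E_j$ satisfies $\langle v,c\rangle=\varphi(\pi_jc)$ for all $c\in C_j$, then $|v|\geq\delta'n_j$.
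\end{itemize}
A random map fails with probability at most $2^{n_{j+1}}2^{\delta n_j/2}2^{-\delta n_j}<1$, so $\pi_j$ exists. The case $v=0$ shows that it is onto.

Let $\Lambda\subseteq E_0\oplus\dots\oplus E_{J+1}$ be spanned by the vectors $c+\pi_jc$ with $j\leq J$ and $c\in C_j$. The machines form the group $M=(E_0\oplus\dots\oplus E_{J+1})/\Lambda$. Let $H_j$ be the image of $E_j$ in~$M$, and let $H_{J+2}=\{0\}$. As each $\pi_j$ is onto, $M=H_0\supseteq H_1\supseteq\cdots$. In particular, $|M|\leq2^{n_0}$.

Let $g_{j,i}\in M$ be the image of the $i$th unit vector of~$E_j$. Join each $x\in M$ to $x+g_{j,i}$ by a link of length~$w_j$, and delete redundant links. Then $\dist(x,x')=\|x-x'\|$, where $\|x\|$ is the least value of $\sum_jw_j|v_j|$ over the representatives $(v_0,\dots,v_{J+1})$ of~$x$. Elements of $H_j$ have norm at most~$D_j$. For $l\leq J$, the minimum distances of $C_0,\dots,C_l$, applied in this order, give the following.
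\begin{itemize}
\item[$(**)$] If $v\in\Lambda$ and $w_j|v_j|<\delta D_j$ for all $j\leq l$, then $v_0,\dots,v_l$ are zero and $v_{l+1}\in C_{l+1}$.
\end{itemize}
Small balls of the network therefore embed into $\ell_1$, up to an additive error.

\begin{claim}\label{cl-chart}
For $0\leq l\leq J$ there is a map $\Phi_l$ from $\{x\in M:\|x\|\leq\delta D_l/8\}$ to $\ell_1$ such that
\[\delta\|\Phi_l(x)-\Phi_l(x')\|_1\leq\|x-x'\|\leq\delta^{-1}\|\Phi_l(x)-\Phi_l(x')\|_1+D_{l+2}.\]
\end{claim}

\begin{proof}
Let $v(x)$ be a representative attaining $\|x\|$, and put
\[\Phi_l(x)=\bigl(w_0v_0(x),\dots,w_lv_l(x),\,w_{l+1}P_{l+1}v_{l+1}(x)\bigr),\]
reading binary vectors as real ones. Let $v=v(x-x')$. Applying $(**)$ to $v(x)+v(x')+v$ gives
\[\|\Phi_l(x)-\Phi_l(x')\|_1=\sum_{j\leq l}w_j|v_j|+w_{l+1}|P_{l+1}v_{l+1}|.\]
The first inequality follows. For the second, $v_{l+1}$ is within Hamming distance $|P_{l+1}v_{l+1}|/\delta$ of some $c\in C_{l+1}$. The image of~$c$ plus the components of~$v$ beyond level $l+1$ lies in $H_{l+2}$.
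\end{proof}

\noindent\textbf{The tasks.}
For $j\leq J$, take a $4$-regular expander on $[n_j]$ with constant spectral gap, and add a loop at each vertex. Subdivide every edge and every loop into $m_j$ edges, and call the result~$\Gamma_j$. Label one edge of the loop at~$i$ by $g_{j,i}$, and label all other edges by~$0$.

There are $m_j$ \emph{tracks} of level~$j$, for each $0\leq j\leq J$. A \emph{state}~$\mu$ consists of a \emph{position} $z(\mu)\in M$ and, for each track~$t$, a vertex $a_t$ of $\Gamma_j$, where $j$ is the level of~$t$. Let $\mathcal S$ be the set of states. Densities and averages over states are uniform.

A \emph{step} on track~$t$ moves $a_t$ along an edge and adds the label of that edge to the position. Steps are reversible, and steps on different tracks commute. Two states are \emph{$j$-neighbors} if one is reached from the other by $\lambda_t$ steps on each track~$t$ of level~$j$, where
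\[\sum_t\lambda_t^2\leq(2m_j/b_j)^2.\]
Since $\lambda_t<m_j$, each track changes the position by at most one generator. So the positions of $j$-neighbors are at distance at most $m_jw_j\leq1$.

A set of states is \emph{admissible} if it consists of a state~$\mu$ together with at most $N_j$ of the $j$-neighbors of~$\mu$ for each $j\leq J$. The DAG has a source for every state~$\mu$, pinned to $z(\mu)$, and an unpinned sink for every admissible set~$Q$. There is an arc from $\mu$ to~$Q$ whenever $\mu\in Q$, and $q\equiv1$.

\begin{claim}\label{cl-frac}
Some fractional assignment has cost $O(1)$ for each source.
\end{claim}

\begin{proof}
Fix a level~$j$. For $i\in[n_j]$, consider a random walk from~$i$ that at each time stops with probability $1/2$, and otherwise traverses one of the four original edges or the loop, chosen uniformly. Let $\nu_i$ be the law of the sum of its labels. We write $g+\nu$ for the translate of a law~$\nu$ by~$g$. If an original edge or loop joins $i$ to~$i'$ and has total label~$g$, then $\nu_i$ and $g+\nu_{i'}$ are pointwise within a factor~$10$. For the $s$th vertex~$a$ on it, reached from~$i$ with total label~$g'$, define
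\[\nu_a=g'+\Bigl[\bigl(1-\tfrac s{m_j}\bigr)\nu_i+\tfrac s{m_j}(g+\nu_{i'})\Bigr].\]
If an edge $aa'$ of $\Gamma_j$ has label~$g$, then $\nu_a$ and $g+\nu_{a'}$ are pointwise within a factor $\exp(9/m_j)$.

Let $y_\mu$ be the law of $z(\mu)+\sum_t\xi_t$, where the $\xi_t\sim\nu_{a_t}$ are independent. Its expected distance from $z(\mu)$ is at most $\sum_j2m_jw_j\leq4$.

Let $\mu'$ be a $j$-neighbor of~$\mu$. On track~$t$, compare the law of~$\xi_t$ under~$\mu'$, translated by the labels of the steps taken, with its law under~$\mu$. The likelihood ratio has mean~$1$, and its natural logarithm is bounded in absolute value by $\theta_t=9\lambda_t/m_j$. By Hoeffding's lemma, the mean of this logarithm lies in $[-\theta_t^2/2,0]$, and the $\pm b_j$-th moments of the ratio are at most $\exp(b_j^2\theta_t^2)$. Independence and Jensen's inequality give
\[\E_{y_\mu}(y_{\mu'}/y_\mu)^{\pm b_j}\leq\exp\Bigl(b_j^2\sum_t\theta_t^2\Bigr)\leq e^{324}.\]

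Let $Q$ be admissible, built around~$\mu$, and put $W=\max_{\mu'\in Q}\max\{y_{\mu'}/y_\mu,\,y_\mu/y_{\mu'}\}$. Since $s^3\leq2^{3-b_j}s^{b_j}$ for $s\geq2$,
\[\E_{y_\mu}W^3\leq8+16e^{324}\sum_{j\geq0}N_j2^{-b_j}=:K_0<\infty.\]
Let $y_*=\min_{\mu'\in Q}y_{\mu'}$, and give the sink~$Q$ the distribution $x_Q=y_*/y_*(M)$. Fix $\mu'\in Q$ and write $y=y_{\mu'}$. We have $y^2/y_*\leq W^3y_\mu$ on the common support. Hence Cauchy--Schwarz gives $y(S)^2\leq K_0\,y_*(S)$ for all $S\subseteq M$. In particular $y_*(M)\geq1/K_0$, so $x_Q\leq K_0y$. For a constant~$K$ depending only on~$K_0$, it follows that
\[x_Q(S)\geq\max\{y(S)^2/K_0,\ 1-K_0(1-y(S))\}\geq y(S)^K.\]

The right side is the probability that $K$ independent samples from~$y$ all lie in~$S$. By the supply--demand form of Hall's theorem, there is a randomized rule that selects one of the $K$ samples so that the selected machine has law~$x_Q$. For the source~$\mu'$, draw $K$ samples once, and let every sink $Q\ni\mu'$ apply its rule to them. This joint distribution has the right marginals and expected Steiner cost at most~$4K$.
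\end{proof}

\noindent\textbf{Assignments are expensive.}
Fix an assignment. Let $L(\mu)$ be the set of machines used by the source~$\mu$ and its outneighbors. Suppose, for a contradiction, that $\E_\mu\,\st(L(\mu))\leq\alpha$. Then
\[X_0=\{\mu:\st(L(\mu))\leq2\alpha\}\]
has density at least $1/2$. Put $\rho_j=8\alpha/N_j\leq n_0/N_j$.

Let $I$ be a set of tracks of level~$j$. The \emph{$I$-neighbors} of a state are its $j$-neighbors that are reached using only tracks in~$I$. A map from a set $X\subseteq\mathcal S$ to a metric space is \emph{$(I,\rho)$-clustered} if there are numbers $h(\mu)$ with $\E_{\mu\in\mathcal S}\,h(\mu)\leq N_j$ such that, for every $\mu\in\mathcal S$, the values of the map on the $I$-neighbors of~$\mu$ in~$X$ are covered by $h(\mu)$ sets of diameter at most~$\rho$.

\begin{claim}\label{cl-rep}
There is a map $r:X_0\to M$ with $r(\mu)\in L(\mu)$ that is $(I,3\rho_j)$-clustered for every $j\leq J$ and every set~$I$ of tracks of level~$j$.
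\end{claim}

\begin{proof}
Cutting an Euler tour of a Steiner tree, partition $L(\mu)$ into at most $1+2\,\st(L(\mu))/\rho_j$ \emph{$j$-parts} of diameter at most~$\rho_j$. This number is at most $N_j$ on average, and also for each $\mu\in X_0$.

Fix $\mu\in X_0$. For each~$j$ and each $j$-part~$Z$ of $L(\mu)$, choose a $j$-neighbor~$\mu'$ with $L(\mu')\cap Z=\emptyset$, if one exists. The chosen states and~$\mu$ form an admissible set~$Q$. Let $r(\mu)$ be the machine of the sink~$Q$. It belongs to $L(\mu')$ for all $\mu'\in Q$, so no state was chosen for the $j$-part containing it. That part therefore meets $L(\mu')$ for \emph{every} $j$-neighbor~$\mu'$ of~$\mu$.

Consequently, for any state~$\mu'$, the values of~$r$ on its $j$-neighbors lie in the $\rho_j$-neighborhoods of the $j$-parts of $L(\mu')$.
\end{proof}

An \emph{$H_j$-orbit} is a maximal set of states that agree on all tracks and have positions in one coset of~$H_j$. For a set~$I$ of tracks of level~$j$, an \emph{$I$-leaf} is a maximal set of states that agree on the tracks outside~$I$ and have positions in one coset of~$H_j$. An \emph{$I$-fiber} is defined like an $I$-leaf, with $H_{j+1}$ in place of~$H_j$. Steps on tracks in~$I$ stay within an $I$-leaf. The next claim says that they mix the $I$-fibers.

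\begin{claim}\label{cl-iso}
There is a constant $\gamma\in(0,1)$ with the following property. Let $I$ be a nonempty set of tracks of level~$j$, let $U\subseteq\mathcal S$, and let $\partial U$ consist of the states outside~$U$ that are one step from~$U$ on a track in~$I$. Then
\[|\partial U|\geq\frac{\gamma}{|I|\,m_j}\,\Psi(U),\qquad\text{where}\quad\Psi(U)=\sum_{I\text{-fibers }F}\min\{|F\cap U|,|F\setminus U|\}.\]
\end{claim}

\begin{proof}
Let $\phi$ be the indicator of~$U$, and let $\mu,\mu'$ be independent uniform states of a uniform $I$-fiber. Then $\Psi(U)/|\mathcal S|\leq\Pr[\phi(\mu)\neq\phi(\mu')]$. We can obtain $\mu'$ from~$\mu$ by resampling within the $\{t\}$-fiber for each $t\in I$ in turn. It thus suffices to bound this probability by $O(m_j)\,|\partial U|/|\mathcal S|$ when $I$ is a single track. We may also fix the other tracks, and regard $\phi$ as a function on $M\times V(\Gamma_j)$.

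First restrict $\phi$ to $M\times[n_j]$, and expand $\phi(z,i)=\sum_\chi\chi(z)\phi_\chi(i)$ over the characters of~$M$. For independent uniform $z,i,i'$ and $h\in H_{j+1}$,
\begin{equation}\label{eq-var}
\tfrac12\Pr[\phi(z,i)\neq\phi(z+h,i')]=\sum_{\chi\text{ trivial on }H_{j+1}}\mathrm{Var}(\phi_\chi)+\sum_{\text{other }\chi}\E\,\phi_\chi^2.
\end{equation}
Let $A_\chi=\{i:\chi(g_{j,i})=-1\}$. If $\chi$ is nontrivial on $H_{j+1}$, then $|A_\chi|\geq\delta'n_j$ by~$(*)$, and hence
\[\delta'(\E\,\phi_\chi)^2\leq2\,\E[\mathbf 1_{A_\chi}\phi_\chi^2]+2\,\mathrm{Var}(\phi_\chi).\]
By the spectral gap, $\sum_\chi\mathrm{Var}(\phi_\chi)$ is at most a constant times the probability that $\phi$ differs at the two ends of a random expander edge. Moreover, $4\sum_\chi\E[\mathbf 1_{A_\chi}\phi_\chi^2]=\Pr[\phi(z,i)\neq\phi(z+g_{j,i},i)]$.

The subdivided edges and loops lift to $3n_j|M|$ paths of $m_j$ steps in $M\times V(\Gamma_j)$. Let $\theta$ be the fraction of them on which $\phi$ is not constant. We have shown that \eqref{eq-var} is $O(\theta)$.

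Now replace a uniform state $(z,a)$ by $(z,i)$, where $i=a$ if $a\in[n_j]$, and otherwise $i$ is a random end of the original edge or loop containing~$a$. The new state is uniform on $M\times[n_j]$ and shares a lifted path with the old one. So $\phi$ changes with probability $O(\theta)$, and therefore $\Pr[\phi(\mu)\neq\phi(\mu')]=O(\theta)$. Finally, each path on which $\phi$ is not constant contains a state of $\partial U$, and each state lies on at most six paths. Hence $\theta$ is $O(m_j)$ times the density of~$\partial U$.
\end{proof}

The following claim is the main step. It turns few clusters on neighborhoods into near constancy on fibers.

\begin{claim}\label{cl-round}
Let $I$ be a set of $u^7$ tracks of level~$j$, where $u\geq b_j$ is a power of two. Let $X\subseteq\mathcal S$ have density at least $\eta$, where $\eta\geq2^{-b_j^{3/4}}$, and let $\Phi:X\to\ell_1$ be $(I,\rho)$-clustered with $\rho>0$. Then there are a set $I'\subseteq I$ of $u$ tracks and a set $X'\subseteq X$ of density at least $(\eta/N_j)^2$ such that $\Phi(X'\cap F)$ has diameter at most $8m_j^6\rho$ for every $I'$-fiber~$F$.
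\end{claim}

\begin{proof}
Write $m=m_j$ and $N=N_j$. Split $I$ into $s=u^6$ groups $I_1,\dots,I_s$ of $u$ tracks each, and put $\lambda=m/u^4$. Let $\mathcal B(\mu)$ consist of the states reached from~$\mu$ by at most $2\lambda$ steps in each group. They are $I$-neighbors of~$\mu$, because $s(2\lambda)^2=(2m/u)^2$. On one track, $4\lambda$ steps reach at most $1+24\lambda\leq m$ states, so $|\mathcal B(\mathcal B(\mu))|\leq m^m$.

\emph{Coloring.} Choose $\psi:X\to\ell_2$ with $\|\psi(\mu)-\psi(\mu')\|_2^2=\|\Phi(\mu)-\Phi(\mu')\|_1$. Take the inner product of~$\psi$ with a standard Gaussian vector, and cut the line into randomly shifted intervals of length $m^3\sqrt\rho$. Repeat this $m$ times independently, and color each state by its $m$ intervals. Call two states \emph{far} if their $\Phi$-distance exceeds $4m^6\rho$. Far states receive the same color with probability at most $2^{-m}$.

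Call $\mu\in X$ \emph{safe} if it has the same color as all states of $X\cap\mathcal B(\mathcal B(\mu))$ at $\Phi$-distance at most~$\rho$ from it. In one repetition, the largest difference between the inner product of~$\mu$ and those of these states has expectation at most $\sqrt{2\rho\ln(2m^m)}\leq2m\sqrt\rho$. So $\mu$ is unsafe with probability at most $m\cdot4m/m^3\leq1/2$.

Fix the coloring. A \emph{class} is the set of safe states of one color. For a class~$S$, let $S^+=\bigcup_{\mu\in S}\mathcal B(\mu)$. The safe states in $\mathcal B(\mu)$ have at most $h(\mu)$ colors, so
\begin{equation}\label{eq-count}
\sum_S|S^+|\leq N|\mathcal S|.
\end{equation}

\emph{Growth.} Call $S$ \emph{heavy} in a fiber~$F$ if $|S^+\cap F|>|F|/2$. Let $S_0$ consist of the states $\mu\in S$ such that, for every~$i$, the class $S$ is not heavy in the $I_i$-fiber of~$\mu$. Let $S_i$ consist of the states reached from $S_{i-1}$ by at most $\lambda$ steps in group~$I_i$. Then $S_s\subseteq S^+$.

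The set $S_{i-1}$ fills at most half of any $I_i$-fiber~$F$. Indeed, suppose that a state of~$F$ is reached from $\mu\in S_0$ by at most $\lambda$ steps in each of $I_1,\dots,I_{i-1}$. Reversing these steps maps $F$ bijectively onto the $I_i$-fiber of~$\mu$. It maps $S_{i-1}\cap F$ into~$S^+$, and $S$ is not heavy in that fiber.

Hence $\Psi(S_{i-1})=|S_{i-1}|$. Every superset~$U$ of $S_{i-1}$ with $|U|\leq\frac32|S_{i-1}|$ thus has $\Psi(U)\geq|S_{i-1}|/2$. Applying Claim~\ref{cl-iso} to each of the $\lambda$ steps gives $|S_i|\geq(1+\gamma/(2u^5))|S_{i-1}|$. Therefore $|S^+|\geq e^{\gamma u/4}|S_0|$. By~\eqref{eq-count}, the sets $S_0$ have total density at most $Ne^{-\gamma u/4}\leq\eta/4$.

\emph{Collisions.} Let $\theta_i$ be the density of safe states whose class is heavy in their $I_i$-fiber. Over the random coloring, $\E\sum_i\theta_i\geq\eta/2-\eta/4=\eta/4$. By~\eqref{eq-count}, an average $I_i$-fiber has at most $2N$ heavy classes. By Cauchy--Schwarz, two independent states of a random $I_i$-fiber lie in a common class with probability at least $\theta_i^2/(2N)$.

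Choose $i$ with $\E\,\theta_i\geq\eta/(4s)$, and let $I'=I_i$. Two independent states of a random $I'$-fiber then lie in~$X$ and are not far with probability at least
\[\frac{\eta^2}{32Ns^2}-2^{-m}\geq\frac{\eta^2}{N^2}.\]
In each fiber that meets~$X$, pick the state of~$X$ with the most such partners, and let $X'$ consist of these partners.
\end{proof}

We apply Claim~\ref{cl-round} repeatedly to the \emph{displacement} $\Delta(\mu)=r(\mu)-z(\mu)$. On~$X_0$ we have $\|\Delta\|\leq2\alpha=\delta D_0/16$. Put $R_j=D_j/m_j^{12}$. By~\eqref{eq-par},
\[3\rho_j+2\leq5n_0/m_j^{300}\leq R_{j+1}/m_j^{100}.\]
So, by Claim~\ref{cl-rep}, $\Delta$ is $(I,R_{j+1}/m_j^{100})$-clustered for every set~$I$ of tracks of level~$j$.

\begin{claim}\label{cl-ind}
For each $0\leq j\leq J$ there is a set $X_{j+1}\subseteq X_0$ of density at least $N_j^{-6^{(j+1)^2}}$ such that $\Delta(X_{j+1}\cap O)$ has diameter at most $R_{j+1}$ for every $H_{j+1}$-orbit~$O$.
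\end{claim}

\begin{proof}
We use induction on~$j$ and obtain $X_{j+1}$ from $X_j$ in $j+1$ rounds. The set $X_j$ has density at least $N_j^{-6^{j^2}}$. Each round turns a density~$\eta$ into at least $(\eta/N_j)^3$, and so multiplies the exponent by at most~$6$. This gives the stated density. By~\eqref{eq-par}, all densities that occur are large enough for Claim~\ref{cl-round}.

For $l=0,\dots,j$, we establish the following statement.
\begin{itemize}
\item[$(\mathrm A_l)$] There are a set $X\subseteq X_j$, obtained in $l$ rounds, a set~$I$ of $b_j^{7^{j+1-l}}$ tracks of level~$j$, and a map $o:\mathcal S\to M$ that is constant on $I$-leaves, such that $\|\Delta-o\|\leq\delta D_l/16$ on~$X$.
\end{itemize}
Statement $(\mathrm A_0)$ holds with $X=X_j$, all tracks of level~$j$, and $o=0$.

Suppose that $(\mathrm A_l)$ holds for some $l<j$, and let $\eta$ be the density of~$X$. By the induction hypothesis, there is a map $c:\mathcal S\to M$, constant on $H_j$-orbits, with $\|\Delta-c\|\leq R_j$ on~$X$. Discard the states of~$X$ in those $H_j$-orbits where $X$ has density below $\eta/2$. The remaining set, again called~$X$, has density at least $\eta/2$.

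As $R_j\leq\delta D_l/16$, the map $\Phi_l(c-o)$ is defined on~$X$. It is $(I,3R_j/\delta)$-clustered by Claim~\ref{cl-chart}, because the $I$-neighbors of a state lie in one $I$-leaf. Take $I'$ and $X'$ from Claim~\ref{cl-round}. By Claim~\ref{cl-chart}, for every $I'$-fiber~$F$ the diameter of $c(X'\cap F)$ is at most $24m_j^6R_j/\delta^2+D_{l+2}$.

In each $I'$-leaf that meets~$X'$, choose the $I'$-fiber~$F$ in which $X'$ is densest. Define $o'$ on this leaf as a value of~$c$ on $X'\cap F$, and keep the states of~$X$ in the $H_j$-orbits that meet $X'\cap F$. In the other leaves, keep nothing and let $o'=0$. A fiber meets all $H_j$-orbits of its leaf equally. So the fraction of orbits kept in a leaf is at least the density of~$X'$ in that leaf, and the states kept have density at least $(\eta/2)(\eta/(2N_j))^2\geq(\eta/N_j)^3$. On them,
\[\|\Delta-o'\|\leq m_j^7R_j+D_{l+2}\leq D_j/m_j^5+D_{l+1}/m_0^{13}\leq\delta D_{l+1}/16.\]
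This proves $(\mathrm A_{l+1})$.

In the last round we use $(\mathrm A_j)$. The map $\Phi_j(\Delta-o)$ is $(I,R_{j+1}/(\delta m_j^{100}))$-clustered, and $|I|=b_j^7$. Let $I'$ and $X_{j+1}$ be the sets given by Claim~\ref{cl-round}. By Claim~\ref{cl-chart}, for every $I'$-fiber~$F$ the diameter of $\Delta(X_{j+1}\cap F)$ is at most
\[8R_{j+1}/(\delta^2m_j^{94})+D_{j+2}\leq R_{j+1}.\]
Every $H_{j+1}$-orbit is contained in an $I'$-fiber, so the claim follows.
\end{proof}

We can now reach the contradiction. Let $I$ be the set of all tracks of level~$J$. Since $3\rho_J\leq3/n_0<w_{J+1}$, a set of machines of diameter at most $3\rho_J$ has at most one element. By Claim~\ref{cl-rep}, the map sending $\mu\in X_{J+1}$ to the unit vector indexed by $r(\mu)$ is therefore $(I,\rho)$-clustered for every $\rho>0$. Claim~\ref{cl-round} with $\rho=m_J^{-7}$ gives a set $X'\subseteq X_{J+1}$ of density at least $2^{-b_J}$ such that $r$ is constant on $X'\cap O$ for every $H_{J+1}$-orbit~$O$.

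By Claim~\ref{cl-ind}, the positions $z=r-\Delta$ of the states in $X'\cap O$ are pairwise within distance $R_{J+1}$. By~$(**)$ with $l=J$, the map $E_{J+1}\to H_{J+1}$ is bijective, and an element of $H_{J+1}$ of norm at most $R_{J+1}$ comes from a vector of weight at most $R_{J+1}/w_{J+1}\leq n_{J+1}/4$. Hence $X'$ has density at most $\exp(-n_{J+1}/8)$ in every orbit. This is less than $2^{-b_J}$, because $n_{J+1}\geq n_0/m_J^{28}\geq m_J$.

Thus every assignment has average cost more than $\alpha=\Omega(\log k)$. Together with Claim~\ref{cl-frac}, this proves the theorem.
\end{proof}

It remains to turn the gap into hardness. We include the reduction, which follows~\cite{MNRS,EVW}, because it must use only nets and pins.

\begin{theorem}\label{thm-ug}
Assume the Unique Games Conjecture. There is a constant $c>0$ such that for every sufficiently large~$k$ there is a fixed network of $k$ machines on which {\nesp} is {\nph} to approximate within $c\log k$. This holds even if $q\equiv1$, every arc goes from a source to a sink, and the outdegrees are bounded by a function of~$k$.
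\end{theorem}

\begin{proof}
Fix the network and the instance of Theorem~\ref{thm-gap}. Let $V$ be its set of tasks, and let $\mathcal E$ be the family of sets $N^+_G[v]$ of its nonsinks. Every assignment has average Steiner cost above $\alpha=\Omega(\log k)$ over~$\mathcal E$. Some rational fractional assignment $(x_v)_{v\in V},(x_e)_{e\in\mathcal E}$ has average cost at most a constant~$K_1$. Put $\varepsilon=\min\{1/k,1/(4|V|)\}$. We choose a small $\beta$ with $\beta^{-1/4}$ an integer, then $t,\tau$ from Fact~\ref{f-moo}, valid for all the spaces~$x_v$, and finally a small~$\zeta$. Below, $O(\cdot)$ hides factors that depend on the fixed instance only.

Take an instance of \textsc{Unique Games} with parameter~$\zeta$. Create a task $(w,v,\omega)$ for each right vertex~$w$, each $v\in V$, and each $\omega\in\mathrm{supp}(x_v)^R$. If $v$ is pinned, pin this task to the same machine. Nets are generated as follows, starting from a uniform left vertex~$u$.
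\begin{enumerate}
\item Choose $e\in\mathcal E$ uniformly. Take $R$ independent samples from~$x_e$, which give strings $\omega_v$ for $v\in e$, and take independent neighbors $w_v$ of~$u$. The net is $\{(w_v,v,\omega_v\circ\pi_{uw_v}):v\in e\}$. These nets have total weight~$1$.
\item For each $v\in V$, draw $\omega\sim x_v^R$ and its noisy copy $\omega'$ as in Fact~\ref{f-moo}, and take independent neighbors $w,w'$ of~$u$. The net is $\{(w,v,\omega\circ\pi_{uw}),(w',v,\omega'\circ\pi_{uw'})\}$. For each~$v$, these nets have total weight $\beta^{-3/4}$.
\end{enumerate}
Weights are proportional to probabilities and have a polynomially bounded common denominator. After scaling, we obtain in polynomial time an instance of the required form. We state costs before scaling.

$(\Rightarrow)$ Suppose that $\sigma$ satisfies a $1-\zeta$ fraction of the edges. Assign $(w,v,\omega)$ to the machine $\omega_{\sigma(w)}$. If all sampled edges are satisfied, then the machines of a net of the first kind have law~$x_e$, and a net of the second kind is split with probability at most~$\beta$. The cost is at most $K_1+O(\beta^{1/4}+\zeta\beta^{-3/4})\leq K_1+1$.

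$(\Leftarrow)$ Suppose that no labeling satisfies more than a $\zeta$ fraction of the edges, and that some assignment~$f$ has cost at most $\alpha/2$. For $i\in M$, put
\[F_{u,v,i}(\omega)=\Pr_{w\sim u}[f(w,v,\omega\circ\pi_{uw})=i].\]
Call $u$ \emph{influential} if some $F_{u,v,i}$ has a coordinate of degree-$t$ influence at least~$\tau$. By convexity, for a $\tau/2$ fraction of the neighbors~$w$ of such a~$u$, the corresponding coordinate has degree-$t$ influence at least $\tau/2$ on the indicator of $f(w,v,\cdot)=i$. Each $w$ has at most $2tk|V|/\tau$ coordinates of this kind over all $v$ and~$i$. Label $u$ by its coordinate, and label $w$ by a random one of its coordinates. This satisfies at most a $\zeta$ fraction of the edges, so the fraction of influential vertices is $O(\zeta t/\tau^2)\leq1/8$.

Call $u$ \emph{decided} if for every~$v$ there is a machine $f_u(v)$ with $\E F_{u,v,f_u(v)}\geq1-\varepsilon$. If $u$ is neither influential nor decided, then some $F_{u,v,i}$ has mean in $[\varepsilon,1-\varepsilon]$. By Fact~\ref{f-moo}, the net of the second kind for $u$ and~$v$ is then split with probability at least $\kappa\sqrt\beta$. The fraction of such vertices is therefore $O(\beta^{1/4})\leq1/8$.

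So at least three quarters of the left vertices are decided. For a decided~$u$, the map $f_u$ is an assignment for the fixed instance, and it respects the pins. Given $u$ and~$e$, the net of the first kind receives exactly the machines $f_u(e)$ with probability at least $1-|V|\varepsilon\geq3/4$. Hence $f$ costs at least $(3/4)^2\alpha>\alpha/2$, a contradiction.

It is thus {\nph} to distinguish cost at most $K_1+1$ from cost above $\alpha/2=\Omega(\log k)$.
\end{proof}

\section{Conclusion}

For identical machines with pinned tasks, we have classified the exact complexity of energy-saving DAG partitioning on every fixed network. Under the Unique Games Conjecture, its worst-case approximation threshold over networks of $k$ machines is $\Theta(\log k)$. The hardness results also apply when the computing energy depends arbitrarily on the machine, but our algorithms do not.

Two questions remain. The networks of Theorem~\ref{thm-gap} are built for the purpose, and we do not know whether two-dimensional meshes admit a constant ratio. Also, the hard instances have large outdegrees, while outdegree one allows the ratio $O(\log k/\log\log k)$. It would be interesting to know how the threshold grows with the outdegree.

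\end{document}
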